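\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\Rd{\mathbb{R}^d}
\def\E{\mathbb{E}}
\def\J{\mathcal{J}}
\def\eps{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Multivariate Feedback Particle Filter with Constrained Control Input: A Necessary and Sufficient Condition for Invariance under F-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo showed that the equation for the unconstrained control input in the update step of the multivariate feedback particle filter does not depend on the f-divergence being minimized. We determine exactly when this invariance survives a constraint $\int c(v(x)/\kappa(x))p(x)dx\leq1$ on the input $v$. Here $\kappa$ is smooth and positive, $c\geq0$ is convex and lower semicontinuous with $c(0)=0$, and $U=\{c\leq1\}$ is a bounded neighborhood of the origin. A measurable feedback minimizing all f-divergences at once exists for every prior density and every positive likelihood if and only if $c=\infty$ outside $U$ and $1+u\cdot\nabla\kappa\geq0$ for all $u\in U$. Thus a bound $\|v(x)\|\leq\kappa(x)$ has this property precisely when $\kappa$ is $1$-Lipschitz, and a mean-square bound never has it. Under the two conditions, the optimal feedback is characterized by a minimum principle in which $f$ does not appear, and it can be chosen invertible almost everywhere. If $\kappa$ is integrable under the prior, exactly one optimal feedback has least energy. For Gaussian observation noise, an integrable observation function and a Lipschitz, square-integrable $\kappa$, we also take the small-step limit and obtain a constrained gain equation without a Poincar\'e inequality.
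\end{abstract}

\section{Introduction}

The task of nonlinear filtering is to compute the conditional law of a hidden signal $X_t\in\Rd$ from an observation $Z_t\in\R^m$, typically in the model
\begin{align*}
dX_t&=a(X_t)dt+\sigma_BdB_t,\\
dZ_t&=h(X_t)dt+dW_t,
\end{align*}
with independent Wiener processes $B$ and $W$. Classical particle filters absorb a new observation by reweighting. The feedback particle filter (FPF) of Yang, Mehta and Meyn \cite{YMM}, extended to several variables in \cite{YLMM}, instead moves the particle at $x$ to $x+v(x)$. The control input $v$ is chosen to minimize the Kullback-Leibler divergence between the law of the moved particle and the Bayes posterior. For small time steps this leads to a weighted Poisson equation for a gain. Its solvability was studied through Poincar\'e inequalities in \cite{YLMM,LMMR,PRS}; see also the survey \cite{TM}.

Luo \cite{Luo} proved that the Euler-Lagrange equation for $v$ is the same for all f-divergences. Her argument uses a twice differentiable $f$ and smooth densities, and it places no restriction on the size of $v$. In that situation the posterior can be matched exactly, so all divergences have the same minimum, zero. An exact input may, however, be very large where the density is small, and it is natural to limit it. Then the minimum is positive in general, and different divergences weigh the remaining error differently.

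This paper answers two questions about constrained inputs. The first is for which constraints one feedback still minimizes every f-divergence. We consider convex constraints with a smooth state-dependent scale $\kappa$. They include amplitude bounds in any norm and $L^q$ budgets. Theorem \ref{thm-main} gives a necessary and sufficient condition when the constraint set is a bounded neighborhood of the origin: the constraint must act on each particle separately, and no saturated input $x\mapsto x+\kappa(x)u$ may reverse orientation. Sufficiency (Theorem \ref{thm-inv}) holds for every closed convex constraint set containing $0$. It therefore includes the unconstrained case of \cite{Luo}, now for global minimizers, all convex $f$, all prior densities and all positive likelihoods.

The second question is whether the constrained input and its gain are well-posed. In Section IV we show that there is exactly one optimal input of least energy whenever that energy is finite. Under integrability assumptions and for Lipschitz $\kappa$, we then derive the constrained gain equation as a limit theorem.

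The closest earlier results concern problems in which the mass at a point may be split. There, simultaneous minimization of all f-divergences goes back to the least favorable pairs of Huber and Strassen \cite{HS}, and Chan \cite{Ch} has recently proved it for measurable bipartite relations. Proposition \ref{prop-relaxed} is a version of this known principle, and we prove it only in order to have the form we need. A feedback cannot split mass, and Proposition \ref{prop-steep} shows that the principle can fail for feedback inputs.

The passage to feedback is a constrained Monge problem. For constant $\kappa$, Jimenez and Santambrogio \cite{JS} solved it for convex sets with countably many flat parts, and Bianchini and Bardelloni \cite[Remark 1.6]{BB} outline an extension to general convex constraints. For a Euclidean ball and $|\nabla\kappa|<1$, it is a causal transport from a spacelike hypersurface, a setting studied by Suhr \cite{Su}. We treat variable $\kappa$ and arbitrary closed convex sets, up to and including the critical slope, and we prove that this slope is sharp. Our proof adapts the volume-overlap argument of Gigli \cite{Gi} and of Cavalletti and Huesmann \cite{CH}.

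\section{Preliminaries}

We fix one update step. Let $\mu(dx)=p(x)dx$ be the law of a particle before the update, where $p$ is any probability density on $\Rd$. Let $\ell>0$ be a Borel likelihood in $L^1(\mu)$. The posterior is
\[
\pi=\ell\mu\Big/\int\ell\,d\mu .
\]
In the notation of \cite{Luo}, $\mu$ and $\pi$ have the densities $p_n^-$ and $\hat p_n^*$. For Gaussian observation noise and an observed increment $\Delta z$ over a time $\Delta t$,
\begin{equation}\label{eqn-lik}
\ell=\exp\left(h\cdot\Delta z-\tfrac12|h|^2\Delta t\right).
\end{equation}

Let $f:(0,\infty)\to\R$ be convex with $f(1)=0$. Put $f(0)=f(0+)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$. For a probability measure with Lebesgue decomposition $\nu=\rho\pi+\nu^\perp$, the f-divergence is
\[
D_f(\nu)=\int f(\rho)d\pi+f'(\infty)\nu^\perp(\Rd),
\]
with $\infty\cdot0=0$. Exchanging $\nu$ and $\pi$ replaces $f(t)$ by $tf(1/t)$, so both orders are covered. For $\lambda>0$ let
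\begin{align*}
E_\lambda(\nu)&=\sup_A\,[\nu(A)-\lambda\pi(A)]\\
&=\int(\rho-\lambda)^+d\pi+\nu^\perp(\Rd).
\end{align*}
Taylor's formula for convex functions gives the standard representation (cf. \cite{LV})
\begin{equation}\label{eqn-rep}
D_f(\nu)=\int_{(0,\infty)}\left[E_\lambda(\nu)-(1-\lambda)^+\right]f''(d\lambda).
\end{equation}

Throughout, $\kappa:\Rd\to(0,\infty)$ is of class $C^\infty$, and $c:\Rd\to[0,\infty]$ is convex and lower semicontinuous with $c(0)=0$. We write
\begin{gather*}
U=\{c\leq1\},\qquad s_U(n)=\sup_{u\in U}n\cdot u,\\
w(x,y)=\frac{y-x}{\kappa(x)},\qquad\Gamma(x)=x+\kappa(x)U,
\end{gather*}
and $\Gamma=\{(x,y):w(x,y)\in U\}$. The set $\Gamma$ is closed and contains the diagonal. Lebesgue measure is denoted by $|A|$, and the image of $\alpha$ under $T$ by $T_\#\alpha$.

\begin{definition}[Admissible input]
A \emph{randomized input} is a pair $(X,Y)$ of random vectors with $X\sim\mu$, identified with its joint law. The law of $Y$ is its \emph{updated law}. The input is \emph{admissible} if
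\[
\E\,c(w(X,Y))\leq1 .
\]
It is a \emph{feedback input} if $Y=X+v(X)$ for a Borel map $v$, and it is \emph{invertible} if in addition $X$ is almost surely a Borel function of $Y$. An admissible feedback input is \emph{invariant} if, for every $f$, its updated law minimizes $D_f$ among all admissible feedback inputs.
\end{definition}

The choice $c\equiv0$, $\kappa\equiv1$ is the unconstrained problem. Unlike \cite{Luo}, we do not require $v$ to be differentiable.

\section{Multivariate feedback particle filter with constrained input}

\subsection{Invariance of the constrained input via f-divergence}

The two relevant conditions are the following.
\begin{enumerate}
\item[(C1)] $c=\infty$ outside $U$.
\item[(C2)] $1+u\cdot\nabla\kappa(x)\geq0$ for all $x\in\Rd$ and $u\in U$.
\end{enumerate}
Under (C1), admissibility means that $Y\in\Gamma(X)$ almost surely. The expression in (C2) is the Jacobian determinant of $x\mapsto x+\kappa(x)u$. Thus (C2) is a non-strict form of the invertibility requirement of \cite{Luo}, imposed only on inputs of constant direction.

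Under (C1), we say that an admissible input satisfies the \emph{minimum principle} if its updated law has a $\pi$-density with a Borel version $\rho:\Rd\to[0,\infty]$ such that, almost surely,
\begin{equation}\label{eqn-MP}
\rho(Y)=\min_{y\in\Gamma(X)}\rho(y).
\end{equation}
That is, each particle moves to a reachable point where the particles are scarcest relative to the posterior.

\begin{proposition}\label{prop-relaxed}
Assume (C1). Some admissible randomized input has an updated law $\nu^*\ll\pi$ that minimizes every $D_f$ among admissible randomized inputs. For an input in this class, the following are equivalent:
\begin{enumerate}
\item[(a)] its updated law is $\nu^*$;
\item[(b)] it minimizes every $D_f$;
\item[(c)] it minimizes $D_f$, with a finite value, for one strictly convex $f$;
\item[(d)] it satisfies the minimum principle.
\end{enumerate}
\end{proposition}

The proof is in Appendix A. The main step is to remove the randomization. For finite measures $\alpha,\beta$, let $\Pi(\alpha,\beta)$ be the set of measures on $\Gamma$ with marginals $\alpha$ and $\beta$. Call such a measure invertible if each of $x,y$ is almost everywhere a Borel function of the other. Its \emph{energy} is
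\[
\J(\gamma)=\int\frac{|y-x|^2}{\kappa(x)}\,\gamma(dx,dy).
\]

\begin{proposition}\label{prop-map}
Assume (C2). Let $\alpha,\beta$ be absolutely continuous and $\Pi(\alpha,\beta)\neq\emptyset$.
\begin{enumerate}
\item[(i)] If $\J$ is finite somewhere on $\Pi(\alpha,\beta)$, then it has a unique minimizer there, and the minimizer is invertible.
\item[(ii)] In every case, $\Pi(\alpha,\beta)$ has an invertible element.
\end{enumerate}
\end{proposition}

The proof is in Appendix B. The two propositions give the invariance theorem.

\begin{theorem}\label{thm-inv}
Assume (C1) and (C2). For every prior density and every positive likelihood there is an invertible invariant feedback input. It is optimal even among admissible randomized inputs. Moreover, for an admissible feedback input the following are equivalent: it is invariant; its updated law is $\nu^*$; it minimizes $D_f$ among admissible feedback inputs, with a finite value, for one strictly convex $f$; it satisfies \eqref{eqn-MP}.
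\end{theorem}
\begin{IEEEproof}
Since $\nu^*\ll\pi\ll\mu$, Proposition \ref{prop-map}(ii) applies to $\Pi(\mu,\nu^*)$. It gives an invertible admissible feedback with updated law $\nu^*$. Hence each $D_f$ has the same minimum over feedback inputs as over randomized inputs, and Proposition \ref{prop-relaxed} gives the rest.
\end{IEEEproof}

\begin{remark}
For $U=\Rd$, \eqref{eqn-MP} says that $\rho(x+v(x))$ is constant. The function called $\xi$ in \cite{Luo} is $1/\rho(x+v(x))$, and the equation in the invariance theorem of \cite{Luo} is $\nabla\xi=0$. So \eqref{eqn-MP} extends that equation to constrained inputs.
\end{remark}

\begin{remark}
Let $\mu$ be Gaussian with covariance $\Sigma$, let $\ell(x)=e^{b\cdot x}$ and $\kappa\equiv1$, and assume (C1). A constant input $u$ gives $\rho(y)\propto\exp\{(u-\Sigma b)^T\Sigma^{-1}y\}$. Thus \eqref{eqn-MP} holds exactly when $u$ is the projection of the exact input $\Sigma b$ onto $U$ in the metric $\Sigma^{-1}$. Euclidean clipping is in general not optimal.
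\end{remark}

\subsection{Necessity of the conditions}

The two conditions fail in different ways. Without (C1), two divergences compete for the same budget.

\begin{proposition}\label{prop-budget}
Suppose (C1) fails. Then there are a prior density, a positive likelihood and $\eta\in(0,1)$ such that no admissible input comes within $\eta$ of the feedback infima of both f-divergences $E_2$ and $E_{1/\eta}$.
\end{proposition}
\begin{IEEEproof}
Choose $u_2$ with $1<c(u_2)<\infty$. Since $c$ is continuous on the segment $[0,u_2]$, this segment contains a point $u_1$ with $1<c_1<c_2$, where $c_i=c(u_i)$. Fix $\eta<1/4$ so small that $1/c_1\leq1-2\eta$ and
\begin{equation}\label{eqn-eta}
c_1\left(\tfrac1{c_1}-4\eta\right)+(c_2-c_1)\left(\tfrac1{c_2}-7\eta\right)-\eta>1 .
\end{equation}
Let $A$ be a ball about $0$, $k=\inf_A\kappa$ and $B_i=A+ku_i$. If $A$ is small, the three balls are disjoint, and lower semicontinuity gives $c(w(x,y))\geq c_i-\eta$ on $A\times B_i$. Let $\alpha,\beta_1,\beta_2$ be the uniform laws on the three balls, and set
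\begin{align*}
\mu&=(1-2\eta)\alpha+\eta\beta_1+\eta\beta_2,\\
\pi&=\eta^2\alpha+\eta\beta_1+(1-\eta-\eta^2)\beta_2 .
\end{align*}

Let $v_i=ku_i$ on a subset of $A$ of $\mu$-measure $1/c_i$, and $v_i=0$ elsewhere. This input is admissible because $c(ku_i/\kappa)\leq c_i$ on $A$. On $B_1\cup B_2$ the updated laws satisfy $\nu_1\leq\pi/\eta$ and $\nu_2\leq2\pi$. Hence
\[
E_{1/\eta}(\nu_1)\leq1-1/c_1,\qquad E_2(\nu_2)\leq1-1/c_2 .
\]

Now take any admissible input, with updated law $\nu$, and put $m_i=\mathbb P(X\in A,Y\in B_i)$. Testing on the complements of $B_1\cup B_2$ and of $B_2$ gives
\begin{align*}
E_{1/\eta}(\nu)&\geq1-3\eta-m_1-m_2,\\
E_2(\nu)&\geq1-6\eta-m_2 .
\end{align*}
If neither value exceeded its feedback infimum by more than $\eta$, then $m_1+m_2\geq1/c_1-4\eta$ and $m_2\geq1/c_2-7\eta$. But
\[
\E\,c(w(X,Y))\geq c_1(m_1+m_2)+(c_2-c_1)m_2-\eta,
\]
which would exceed $1$ by \eqref{eqn-eta}.
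\end{IEEEproof}

Since the gap is positive, the conflict persists for smooth strictly convex functions that are uniformly close to $(t-2)^+$ and $(t-1/\eta)^+$.

Without (C2), an optimal feedback need not exist at all.

\begin{proposition}\label{prop-steep}
Suppose that $U$ is a bounded neighborhood of $0$, that (C1) holds and that (C2) fails. Then there are a prior density and a positive likelihood for which the total variation distance $E_1$ has infimum $0$ over admissible feedback inputs, and this infimum is not attained.
\end{proposition}

The construction is in Appendix C. In both propositions the likelihood takes finitely many values, so it is proportional to \eqref{eqn-lik} for a piecewise constant $h$. We can now state the main result.

\begin{theorem}\label{thm-main}
Let $U$ be a bounded neighborhood of $0$. An invariant feedback input exists for every prior density and every positive likelihood if and only if (C1) and (C2) hold.
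\end{theorem}
\begin{IEEEproof}
Sufficiency is Theorem \ref{thm-inv}. If (C1) fails, apply Proposition \ref{prop-budget}. If (C1) holds and (C2) fails, apply Proposition \ref{prop-steep}.
\end{IEEEproof}

\begin{remark}
If $U$ is the unit ball of a norm, (C2) says that $\kappa$ is $1$-Lipschitz in that norm. For example, the bound $|v(x)|\leq k(1+|x|^2)^{1/2}$ guarantees an invariant feedback exactly when $k\leq1$. A budget $\int\|v\|^qp\,dx\leq k$ with $k>0$ and $1\leq q<\infty$ never does.
\end{remark}

\section{Existence and uniqueness of the control input and of its gain}

\subsection{The input of least energy}

A divergence depends only on the updated law, so it cannot in general single out one input. In \cite{Luo} the selection is made by seeking gradient fields. Here it is made by the energy.

\begin{theorem}\label{thm-unique}
Assume (C1) and (C2), and suppose that some element of $\Pi(\mu,\nu^*)$ has finite energy. This holds in particular if $U$ is bounded and $\kappa\in L^1(\mu)$. Then, up to $\mu$-null sets, exactly one invariant feedback input minimizes $\int|v|^2\kappa^{-1}d\mu$, and it is invertible.
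\end{theorem}
\begin{IEEEproof}
By Theorem \ref{thm-inv}, the invariant inputs are the feedback elements of $\Pi(\mu,\nu^*)$, so Proposition \ref{prop-map}(i) applies. If $U$ is bounded, then $\J\leq\max_U|u|^2\int\kappa\,d\mu$ on this set.
\end{IEEEproof}

For $U=\Rd$, $\kappa\equiv1$ and finite second moments, $x+v(x)$ is Brenier's map from $\mu$ to $\pi$ \cite{Vi}, so $v$ is again a gradient.

\subsection{The gain}

We now let the step size tend to zero with $\mu$ fixed. Assume that
\begin{enumerate}
\item[(As-1)] (C1) holds and $R:=\sup_U|u|<\infty$;
\item[(As-2)] $\Lambda:=\sup|\nabla\kappa|<\infty$, $\kappa\in L^2(\mu)$ and $h\in L^1(\mu;\R^m)$.
\end{enumerate}
Fix $\zeta\in\R^m$. In \eqref{eqn-lik} take $\Delta t=\eps^2$ and $\Delta z=\eps\zeta$, and call the posterior $\pi_\eps$. We impose $v(x)\in\eps\kappa(x)U$. The scale $\eps\kappa$ satisfies (C2) when $\eps\Lambda R\leq1$. Let $v_\eps$ be any invariant feedback input and $\nu_\eps$ its updated law. Put
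\[
g=\Big(h-\int h\,d\mu\Big)\cdot\zeta,\qquad r_\eps=\frac1\eps\,\frac{d(\pi_\eps-\nu_\eps)}{d\mu}.
\]

An \emph{admissible gain} is a Borel field with $K(x)\in\kappa(x)U$ such that, in the sense of distributions,
\begin{equation}\label{eqn-gain}
\nabla\cdot(pK)=-(g-r_K)p
\end{equation}
for some \emph{residual} $r_K\in L^1(\mu)$. The gain $K=0$ is admissible, with residual $g$. Testing with cutoff functions shows that $\int r_Kd\mu=0$. For $m=1$, $\zeta=1$ and $r_K=0$, \eqref{eqn-gain} is the gain equation of \cite{YLMM,Luo}.

\begin{theorem}\label{thm-gain}
Under (As-1) and (As-2) the following hold.
\begin{enumerate}
\item[(i)] There is a unique residual $r^*$ such that $\int\Phi(r^*)d\mu\leq\int\Phi(r_K)d\mu$ for all admissible gains $K$ and all convex $\Phi:\R\to\R$. Up to $\mu$-null sets, exactly one gain with residual $r^*$ minimizes $\int|K|^2\kappa^{-1}d\mu$.
\item[(ii)] As $\eps\to0$, $r_\eps\to r^*$ in $L^1(\mu)$. The family $v_\eps/\eps$ is bounded in $L^2(\mu)$, and each of its weak limit points is an admissible gain with residual $r^*$.
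\item[(iii)] $r^*=0$ if and only if $\int g\psi\,d\mu\leq\int\kappa\,s_U(\nabla\psi)d\mu$ for all $\psi\in C_c^\infty(\Rd)$.
\end{enumerate}
\end{theorem}

Part (i) has a known counterpart in total variation denoising \cite{KSS}, and part (iii) is a weighted form of Strang's flow duality \cite{St}. Part (ii) ties them to the filter.

\begin{IEEEproof}
Let $m_\eps=d\pi_\eps/d\mu$. The function $z\mapsto\exp(\zeta\cdot z-|z|^2/2)$ is Lipschitz, so dominated convergence gives $(m_\eps-1)/\eps\to g$ in $L^1(\mu)$.

\emph{Step 1: every gain is approximated by inputs.} We use the interpolation of Dacorogna and Moser \cite{DM}. Let $K$ be admissible and $\phi=g-r_K$. For $\eps<1$ and $0\leq t\leq1$ set
\begin{gather*}
b=(-\phi-\eps^{-1/2})^+,\qquad\theta=(1-\sqrt\eps)e^{-\eps\Lambda R},\\
q_t=1+\eps\theta(b+t\phi),\qquad V_t=\eps\theta K/q_t .
\end{gather*}
Since $b+t\phi\geq-\eps^{-1/2}$, we have $q_t\geq1-\sqrt\eps$. Therefore $V_t(z)\in\eps e^{-\eps\Lambda R}\kappa(z)U$. By \eqref{eqn-gain},
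\[
\partial_t(q_tp)+\nabla\cdot(q_tpV_t)=0 .
\]
The superposition principle \cite[Theorem 3.4]{AC} states that a finite nonnegative solution of this equation, with $|V_t(z)|/(1+|z|)$ integrable against it, is the family of time marginals of a measure on integral curves of $V$. It applies because $\kappa$ has at most linear growth.

Along such a curve, Gronwall's inequality gives $\kappa(z_t)\leq e^{\eps\Lambda R}\kappa(z_0)$. Hence $z_1-z_0\in\eps\kappa(z_0)U$. Weighting the endpoint measure by $1/q_0(z_0)\leq1$ gives an admissible randomized input. Its updated law satisfies $\nu'_\eps\leq q_1\mu$, and the missing mass is $\eps\theta\int b\,d\mu=o(\eps)$. It follows that
\[
\frac1\eps\,\frac{d(\pi_\eps-\nu'_\eps)}{d\mu}\to r_K\quad\text{in }L^1(\mu).
\]

\emph{Step 2: compactness.} For $s\in\R$ and small $\eps$,
\[
E_{1-\eps s}(\nu_\eps)=\eps\int(sm_\eps-r_\eps)^+d\mu,
\]
and this is at most $E_{1-\eps s}(\nu'_\eps)$ by Theorem \ref{thm-inv}. Since $m_\eps\to1$ in $L^1(\mu)$ and $r_\eps,r_K$ have mean zero,
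\begin{equation}\label{eqn-limsup}
\limsup_{\eps\to0}\int(r_\eps-s)^\pm d\mu\leq\int(r_K-s)^\pm d\mu .
\end{equation}
Taking $K=0$ shows that $r_\eps$ is uniformly integrable along every sequence $\eps\to0$. Also $|v_\eps/\eps|\leq R\kappa$. Along a subsequence, therefore, $r_\eps\rightharpoonup r$ in $L^1(\mu)$ and $v_\eps/\eps\rightharpoonup K_0$ in $L^2(\mu)$, with $K_0\in\kappa U$ almost everywhere. For $\psi\in C_c^\infty(\Rd)$, Taylor's formula gives
\[
\frac1\eps\int\psi\,d(\nu_\eps-\mu)=\int\nabla\psi\cdot\frac{v_\eps}\eps\,d\mu+O(\eps).
\]
The left side tends to $\int\psi(g-r)d\mu$. So $K_0$ is an admissible gain with residual $r$.

\emph{Step 3: proof of (i).} By \eqref{eqn-limsup} and weak lower semicontinuity, $\int(r-s)^\pm d\mu\leq\int(r_K-s)^\pm d\mu$ for all $s$ and $K$. Every convex $\Phi$ is an affine function plus a mixture of the functions $(\cdot-s)^\pm$, so $r$ has the stated minimality. The residuals form a convex set, and $\Phi(t)=\sqrt{1+t^2}$ is strictly convex, so $r=r^*$ is unique. The gains with residual $r^*$ form a nonempty closed convex subset of $L^2(\kappa^{-1}\mu)$, which has a unique element of least norm.

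\emph{Step 4: proof of (ii).} By uniqueness, $r_\eps\rightharpoonup r^*$ as $\eps\to0$. The nonnegative quantity
\[
\int_{\{r^*\leq s\}}(r_\eps-s)^+d\mu+\int_{\{r^*>s\}}(r_\eps-s)^-d\mu
\]
equals $\int(r_\eps-s)^+d\mu-\int_{\{r^*>s\}}(r_\eps-s)d\mu$. It tends to $0$ by \eqref{eqn-limsup} with $K=K_0$. Letting $s$ run over a fine finite grid shows that $r_\eps\to r^*$ in measure. Uniform integrability gives convergence in $L^1(\mu)$. The claim on limit points was proved in Step 2.

\emph{Step 5: proof of (iii).} Necessity follows from \eqref{eqn-gain}. Conversely, the inequality shows that $\nabla\psi\mapsto\int g\psi\,d\mu$ is a well-defined linear functional on a subspace of $L^2(\mu;\Rd)$. It is dominated by the continuous sublinear functional $F\mapsto\int\kappa s_U(F)d\mu$. The Hahn-Banach and Riesz theorems give a representing field $K$ with $\int K\cdot F\,d\mu\leq\int\kappa s_U(F)d\mu$ for all $F$. Thus $K\in\kappa U$ almost everywhere and $r_K=0$. Now take $\Phi=|\cdot|$ in (i).
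\end{IEEEproof}

\section{Conclusion}

For convex constraints with a smooth scale and a bounded neighborhood of $0$ as constraint set, conditions (C1) and (C2) decide whether the FPF update always has a feedback that minimizes every f-divergence. When they hold, the minimum principle replaces the Euler-Lagrange equation, and the energy, if finite, selects a unique invertible input. The results concern the discrete update and its first-order limit. We make no claim about smoothness of the optimal input, about the second-order drift term, or about the continuous-time closed loop.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{prop-relaxed}}

We use the following consequence of Kellerer's duality \cite[Proposition 2.1]{BGMS}. If a Borel set $S\subset\Rd\times\Rd$ is null for every coupling of $\mu$ and $\pi$, then $S\subset(N_1\times\Rd)\cup(\Rd\times N_2)$ for some Borel sets with $\mu(N_1)=\pi(N_2)=0$.

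\begin{IEEEproof}
\emph{Construction of $\nu^*$.} By de la Vall\'ee Poussin's theorem, there is a nonnegative, strictly convex, superlinear $\Phi$ on $[0,\infty)$ with $\int\Phi(d\mu/d\pi)d\pi<\infty$. Minimize $\int\Phi(\rho)d\pi$ over admissible randomized inputs with updated law $\rho\pi$. The input $Y=X$ has a finite value. Along a minimizing sequence the densities are uniformly integrable, and hence the joint laws are tight. Since $\Gamma$ is closed, weak lower semicontinuity gives a minimizer $\gamma^*=\mu(dx)\gamma^*_x(dy)$. Let $\nu^*=\rho\pi$ be its updated law, with $\rho$ Borel and finite.

Let $\eta$ be a measure on $\Gamma$ with first marginal $\eta_1\leq\mu$ and second marginal $\eta_2\ll\pi$. Put $Q(dx,dy,dy')=\eta(dx,dy')\gamma^*_x(dy)$. We claim that
\begin{equation}\label{eqn-exch}
\rho(y)\leq\rho(y')\quad Q\text{-a.e.}
\end{equation}
Otherwise there are $0\leq a<b<M$ such that
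\[
F=\left\{\rho(y')\leq a,\ b\leq\rho(y)\leq M,\ \tfrac{d\eta_2}{d\pi}(y')\leq M\right\}
\]
has $Q(F)>0$. Let $\alpha\leq\gamma^*$ and $\beta\leq\eta$ be the $(x,y)$- and $(x,y')$-marginals of $Q|_F$. For $0<t\leq1$, the measure $\gamma^*+t(\beta-\alpha)$ is an admissible input. It moves mass $tQ(F)$ from $\{\rho\geq b\}$ to $\{\rho\leq a\}$ and changes $\rho$ by at most $tM$. If $3tM\leq b-a$, the objective changes by at most
\[
tQ(F)\left[\Phi'_+\left(\tfrac{2a+b}3\right)-\Phi'_+\left(\tfrac{a+2b}3\right)\right]<0 .
\]
This contradiction proves \eqref{eqn-exch}.

Taking $\eta=\gamma^*$ and using symmetry gives $\rho(y)=\sigma(x)$ for $\gamma^*$-almost every $(x,y)$, where $\sigma(x)=\int\rho\,d\gamma^*_x$. Next let $\eta$ be the restriction to $\Gamma$ of any coupling of $\mu$ and $\pi$. By \eqref{eqn-exch}, the set $S=\{(x,y)\in\Gamma:\rho(y)<\sigma(x)\}$ is null for that coupling. Take $N_1,N_2$ as above and redefine $\rho=\infty$ on $N_2$. Then
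\begin{equation}\label{eqn-sigma}
\rho(y)\geq\sigma(x)\quad\text{for all }x\notin N_1,\ y\in\Gamma(x).
\end{equation}

(a)$\Rightarrow$(d). If $Y\sim\nu^*$, then $\rho(Y)$ and $\sigma(X)$ have the same law. By \eqref{eqn-sigma} they are equal almost surely, and \eqref{eqn-MP} follows.

(d)$\Rightarrow$(b). Let $(X,Y)$ satisfy \eqref{eqn-MP}, with updated law $\nu=\tilde\rho\pi$. Realize any other admissible input as $(X,Y')$ with the same $X$, and let $\nu'$ be its updated law. Then $\tilde\rho(Y')\geq\tilde\rho(Y)$ almost surely. With $A=\{\tilde\rho>\lambda\}$,
\[
E_\lambda(\nu')\geq\nu'(A)-\lambda\pi(A)\geq\nu(A)-\lambda\pi(A)=E_\lambda(\nu).
\]
Now use \eqref{eqn-rep}. In particular $\nu^*$ minimizes every $E_\lambda$ and every $D_f$.

(b)$\Rightarrow$(c). Take $f(t)=(\sqrt t-1)^2$.

(c)$\Rightarrow$(a). Suppose $D_f(\nu)=D_f(\nu^*)<\infty$. The measure $f''$ charges every open interval and $E_\lambda$ is continuous in $\lambda$. So \eqref{eqn-rep} gives $E_\lambda(\nu)=E_\lambda(\nu^*)$ for all $\lambda$, and letting $\lambda\to\infty$ gives $\nu\ll\pi$. If $\nu\neq\nu^*$, the equal mixture of the two inputs would have a strictly smaller $D_f$.
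\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop-map}}

\begin{IEEEproof}
Put
\[
j(x,y)=\kappa(x)+(y-x)\cdot\nabla\kappa(x).
\]
Since $j=\kappa(1+w\cdot\nabla\kappa)$, condition (C2) says that $j\geq0$ on $\Gamma$.

\emph{Step 1: $j>0$ almost everywhere for every $\gamma\in\Pi(\alpha,\beta)$.} On $M=\{j=0\}\subset\R^{2d}$ we have $\nabla_yj=\nabla\kappa(x)\neq0$, so $M$ is a smooth hypersurface. Let $(x,y)\in M\cap\Gamma$ and $w=w(x,y)$. By (C2), the function $z\mapsto1+w\cdot\nabla\kappa(z)$ is minimal at $x$. Hence $\nabla_xj=\nabla^2\kappa(x)(y-x)=0$, and $(x,y)$ is a critical point of the projection $M\to\Rd$ onto the $y$ variable. By Sard's theorem such $y$ form a Lebesgue null set, which is $\beta$-null.

\emph{Step 2: crossing pairs.} Attach to $(x,y)$ the path $t\mapsto y-tw(x,y)$, $0\leq t\leq\kappa(x)$, which runs from $y$ to $x$. Two pairs $(x_i,y_i)$, $i=0,1$, \emph{cross} if their paths are at the same point at a common time $0<t<\min_i\kappa(x_i)$. Write $w_i=w(x_i,y_i)$. Then $y_1-y_0=t(w_1-w_0)$, and so
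\[
w(x_i,y_{1-i})=\Big(1-\frac t{\kappa(x_i)}\Big)w_i+\frac t{\kappa(x_i)}w_{1-i}.
\]
If both pairs lie in $\Gamma$, so do the exchanged pairs, because $U$ is convex. Let $L:\Rd\to\R$ be strictly convex and $C_L(x,y)=\kappa(x)L(w(x,y))$. If $w_0\neq w_1$, then
\begin{equation}\label{eqn-swap}
\sum_{i=0}^1C_L(x_i,y_{1-i})<\sum_{i=0}^1C_L(x_i,y_i).
\end{equation}

If instead $w_0=w_1=w$, then $y_0=y_1=y$, and both $\kappa(x_0)$ and $\kappa(x_1)$ solve $t=\kappa(y-tw)$. In each of the following cases this forces the two pairs to coincide.
\begin{enumerate}
\item[(A)] $w\in U$ and $j(x_0,y)>0$. Indeed, $t-\kappa(y-tw)$ is then nondecreasing by (C2), with a positive derivative at $t=\kappa(x_0)$.
\item[(B)] $j(\cdot,y)>0$ on the segment $[x_0,x_1]$. Indeed, the derivative of $t/\kappa(y-tw)$ is $j(y-tw,y)/\kappa(y-tw)^2$.
\end{enumerate}

\emph{Step 3: localization.} The set $\Pi(\alpha,\beta)$ is weakly compact and $\J$ is lower semicontinuous, so under the hypothesis of (i) there is a minimizer $\gamma=\alpha(dx)\gamma_x(dy)$ of finite energy. Suppose that $y$ is not a function of $x$ under $\gamma$.

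By Step 1 and the countability of rational balls, there are a closed ball $B$ and disjoint closed balls $B_0,B_1$ with the following properties. First, $j>0$ on $B\times B_i$. Second, both $\gamma_x(B_i)$ are positive on a subset of $B$ of positive $\alpha$-measure. Choose $\vartheta>0$ and a compact $A\subset B$ with $|A|>0$ on which $\frac{d\alpha}{dx}\gamma_x(B_i)\geq\vartheta$ for $i=0,1$. The measures
\[
\gamma_i(dx,dy)=\vartheta1_A(x)dx\,\gamma_x(dy\,|\,B_i)
\]
satisfy $\gamma_0+\gamma_1\leq\gamma$.

For $(x,y)\in B\times(B_0\cup B_1)$ consider the equation
\[
\kappa(y-tw(x,y))-t=\delta .
\]
At $\delta=0$ it has the solution $t=\kappa(x)$, where the $t$-derivative of the left side is $-j/\kappa<0$. By the implicit function theorem and compactness, it has a solution $t_\delta(x,y)$ that is smooth in $(\delta,x,y)$ and satisfies $0<t_\delta<\kappa(x)$ for small $\delta>0$. Set
\[
e(x,y)=y-t_\delta(x,y)w(x,y).
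\]
Since $t_\delta=\kappa(e)-\delta$, two pairs with the same value of $e$ cross. As $\delta\to0$, $e$ converges in $C^1$ to $(x,y)\mapsto x$. We can therefore fix $\delta$ so that each $e(\cdot,y)$ is injective on $B$ with Jacobian at least $3/4$, and so that
\begin{equation}\label{eqn-vol}
|e(A\times(B_0\cup B_1))|<\tfrac32|A| .
\end{equation}

\emph{Step 4: a density bound.} We claim that there are measures $\gamma_i'$ on $\Gamma$, with the same marginals as $\gamma_i$, such that
\begin{equation}\label{eqn-dens}
\J(\gamma_i')\leq\J(\gamma_i),\qquad e_\#\gamma_i'\leq\tfrac43\vartheta\,dz .
\end{equation}
Let $L_k(w)=|w|^2+k\,\mathrm{dist}(w,U)$. Replace the second marginal of $\gamma_i$ by a finitely supported measure on $B_i$ of the same mass, and take an optimal coupling for the continuous cost $C_{L_k}$, with no constraint. Its support is cyclically monotone \cite[Theorem 5.10]{Vi}. By \eqref{eqn-swap} and case (B), $e$ is injective on this support. The part of the coupling with a given value of $y$ has an image of density at most $\frac43\vartheta$, and these images are disjoint. So the density bound holds for this coupling.

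For a continuous cost on a compact set, weak limits of optimal couplings are optimal \cite[Theorem 5.20]{Vi}. The density bound also passes to weak limits. Hence there is a $C_{L_k}$-optimal coupling $\gamma_{i,k}$ of the marginals of $\gamma_i$ that satisfies the bound. Comparing it with $\gamma_i$ gives
\[
\J(\gamma_{i,k})+k\int\kappa\,\mathrm{dist}(w,U)\,d\gamma_{i,k}\leq\J(\gamma_i).
\]
Any weak limit point as $k\to\infty$ is carried by $\Gamma$ and satisfies \eqref{eqn-dens}.

\emph{Step 5: the contradiction.} The measure
\[
\gamma'=\gamma-\gamma_0-\gamma_1+\gamma_0'+\gamma_1'
\]
is again a minimizer. Each $e_\#\gamma_i'$ has mass $\vartheta|A|$, so by \eqref{eqn-dens} its density is positive on a set of measure at least $\frac34|A|$. By \eqref{eqn-vol}, the measure $\omega=e_\#\gamma_0'\wedge e_\#\gamma_1'$ is nonzero. Disintegrate $\gamma_i'$ over $e$ into kernels $\gamma'_{i,z}$, and put
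\[
Q=\int\gamma'_{0,z}\otimes\gamma'_{1,z}\,\omega(dz).
\]
The two marginals of $Q$ are dominated by $\gamma_0'$ and $\gamma_1'$. Under $Q$, the two pairs are almost everywhere distinct, lie in $\Gamma$ and cross. By case (A), $w_0\neq w_1$. Remove the two marginals of $Q$ from $\gamma'$, and add the images of $Q$ under $(x_0,y_1)$ and $(x_1,y_0)$. The result lies in $\Pi(\alpha,\beta)$ and has strictly smaller energy by \eqref{eqn-swap}, a contradiction.

Thus $y$ is a function of $x$ under every minimizer. The average of two minimizers is a minimizer, so the minimizer is unique.

\emph{Step 6: invertibility.} Repeat Steps 3--5 with the roles of the marginals exchanged. Now $A\subset B$ is a set of points $y$, the balls $B_0,B_1$ contain points $x$, and we take $e(x,y)=y-\delta w(x,y)$. For small $\delta$, two pairs with the same value of $e$ cross at time $\delta$, and $e$ converges in $C^1$ to $(x,y)\mapsto y$. These are the only properties of $e$ that were used. Case (B) applies in Step 4 because each $B_i$ is convex. So $x$ is a function of $y$, which proves (i).

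\emph{Step 7: proof of (ii).} The space $\Pi(\alpha,\beta)$ is compact and metrizable. Fix a bounded continuous injection $\chi:\Rd\to\Rd$ and let
\[
S(\gamma)=\inf_\psi\int|\chi(y)-\psi(x)|^2d\gamma .
\]
The infimum is over bounded continuous $\psi$, or equivalently over $\psi\in L^2(\alpha;\Rd)$. The function $S$ is upper semicontinuous, and it vanishes exactly when $y$ is a function of $x$.

Given $\gamma$ and $k$, split the ball $O_k=\{|x|\leq k\}$ into finitely many Borel cells $P$ of diameter at most $1/k$. By (i), we may replace each $\gamma|_{P\times O_k}$ by an invertible measure on $\Gamma$ with the same marginals. The resulting $\gamma^k\in\Pi(\alpha,\beta)$ converge weakly to $\gamma$, and
\[
S(\gamma^k)\leq4\sup|\chi|^2\,\gamma\big((O_k\times O_k)^c\big)\to0 .
\]
Hence each set $\{S<1/n\}$ is open and dense. The same holds with $x$ and $y$ exchanged. By Baire's theorem all these sets have a common element, and this element is invertible.
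\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop-steep}}

\begin{IEEEproof}
After a translation of the state space, we may assume that $b=\nabla\kappa(0)$ satisfies $s_U(-b)>1$.

\emph{Step 1: two destinations for each particle.} The function $\tau\mapsto s_U((1-\tau)b)-\tau$ is positive at $0$, equals $-1$ at $1$, and is positive at some $\bar\tau>1$. Let $A_1$ and $A_2$ be the open balls of radius $r\delta$ about $0$ and $rb$. For $x\in A_2$ define the convex function
\[
q_x(\tau)=s_U\big(x/r-\tau\nabla\kappa(x)\big)-\tau .
\]
Fix $\delta<|b|/2$ so small that, for all small $r$ and all $x\in A_2$,
\[
q_x(0)>0,\qquad q_x(1)\leq-\tfrac12,\qquad q_x(\bar\tau)>0 .
\]
Then $q_x$ has exactly two zeros, $\tau_-(x)\in(0,1)$ and $\tau_+(x)\in(1,\bar\tau)$. By convexity, $|q_x(\tau)|\geq|\tau-\tau_\pm(x)|/(2\bar\tau)$ on the corresponding interval. Since $q_x(\tau)$ is Lipschitz in $x$, uniformly on $[0,\bar\tau]$, the functions $\tau_\pm$ are Lipschitz on $A_2$. So are the vectors
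\[
n_\pm(x)=x/r-\tau_\pm(x)\nabla\kappa(x).
\]
Choose Borel maximizers $u_\pm(x)$ of $n_\pm(x)\cdot u$ over $U$. The maximum is $\tau_\pm(x)>0$, so $u_\pm(x)\in\partial U$. Put
\[
T_\pm(x)=x+\kappa(x)u_\pm(x).
\]
The number $-1-u_\pm(x)\cdot\nabla\kappa(x)$ is a subgradient of $q_x$ at $\tau_\pm(x)$. It is negative at $\tau_-$ and positive at $\tau_+$. Hence $T_+(x)\neq T_-(x)$.

\emph{Step 2: rigidity.} Fix a sign and omit it from the notation. Let $x\in A_2$, $x'\in A_1\cup A_2$ and $y'\in\Gamma(x')$. Write $n=n(x)$ and $\tau=\tau(x)$. Then $n\cdot(y'-x')\leq\tau\kappa(x')$ and $n\cdot(T(x)-x)=\tau\kappa(x)$. Subtract these relations and expand $\kappa$ to second order. As $n+\tau\nabla\kappa(x)=x/r$ and $\tau<\bar\tau$, we obtain for small $r$
\begin{equation}\label{eqn-key}
r\,n(x)\cdot(y'-T(x))\leq x\cdot(x'-x)+\tfrac14|x'-x|^2 .
\end{equation}
Taking $y'=T(x)$ shows that
\begin{equation}\label{eqn-rigid}
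T_\pm(x)\in\Gamma(x')\ \Longrightarrow\ |x'|^2\geq|x|^2+\tfrac12|x'-x|^2 .
\end{equation}
Next take $x'\in A_2$ and $y'=T(x')$ in \eqref{eqn-key}, and add the same inequality with $x$ and $x'$ exchanged. This gives
\[
r\,(n(x)-n(x'))\cdot(T(x)-T(x'))\geq\tfrac12|x-x'|^2 .
\]
Since $n$ is Lipschitz, $T_+$ and $T_-$ are injective with Lipschitz inverses. In particular, preimages of null sets under $T_\pm$ are null.

Let $\alpha_1,\alpha_2$ be the uniform laws on $A_1,A_2$. Then
\[
\alpha_3=\tfrac12\big((T_+)_\#\alpha_2+(T_-)_\#\alpha_2\big)
\]
is absolutely continuous. It is carried by $A_3=T_+(A_2)\cup T_-(A_2)$, which is Borel because $T_\pm$ are Borel injections. By \eqref{eqn-rigid}, the formula $G(T_\pm(x))=x$ defines a Borel map $G:A_3\to A_2$.

Let $(X,Y)$ have any law in $\Pi(\alpha_2,\alpha_3)$. By \eqref{eqn-rigid},
\[
|X|^2\geq|G(Y)|^2+\tfrac12|X-G(Y)|^2 .
\]
Both $X$ and $G(Y)$ have law $\alpha_2$, so $X=G(Y)$ almost surely. Thus $\Pi(\alpha_2,\alpha_3)$ has a single element. It splits each $x$ equally between $T_+(x)$ and $T_-(x)$, and so it is not a feedback.

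\emph{Step 3: the prior and the posterior.} Let $N$ be the gauge of $\kappa(0)U$. Since $U$ is a neighborhood of $0$, there is $\eta>0$, independent of $r$, such that $(1+\eta)y\in\Gamma(y)$ whenever $N(y)\leq2$. Let $A_4=(1+\eta)A_3$, and let $\alpha_4$ be the image of $\alpha_3$ under this dilation.

We have $N=O(r)$ on $A_1\cup A_2$ and $N=1+O(r)$ on $A_3$. Also $N\leq1+O(r)$ on $\Gamma(x)$ for $x\in A_1\cup A_2$. So for small $r$ the four sets are disjoint. Moreover, for every $x\in A_1\cup A_2$, the set $\Gamma(x)$ misses $A_4$ and contains a fixed ball about $0$ that covers $A_1\cup A_2$. By \eqref{eqn-rigid}, $\Gamma(x)$ also misses $A_3$ when $x\in A_1$. Fix such an $r$ and put
\begin{align*}
\mu&=\tfrac15(2\alpha_1+\alpha_2+\alpha_3+\alpha_4),\\
\pi&=\tfrac15(\alpha_1+\alpha_2+\alpha_3+2\alpha_4).
\end{align*}
The likelihood takes the values $\frac12$, $1$ and $2$.

Suppose that an admissible input has updated law $\pi$. The mass $2/5$ in $A_1$ must go to $A_1\cup A_2$, and it fills that set. The mass $1/5$ in $A_2$ must then go to $A_3$, and it fills that set. By Step 2, the input is not a feedback. Hence $E_1>0$ for every admissible feedback input.

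\emph{Step 4: the infimum is zero.} Recall that a nonatomic measure on $\Rd$ can be sent by a Borel map to any measure of the same mass. On $A_1$ use a map sending $\alpha_1$ to $\frac12(\alpha_1+\alpha_2)$. On $A_3$ use $y\mapsto(1+\eta)y$, and on $A_4$ use the identity. All these moves are admissible.

Let $0<\theta<1$. For $x\in A_2$, convexity shows that $\theta T_\pm(x)$ lies in $\Gamma(x)$, at a distance from its boundary that is bounded below uniformly in $x$. Hence $A_2$ can be split into finitely many small Borel cells $P$ such that $\theta T_\pm(P)\subset\Gamma(x')$ for all $x'\in P$. On each cell choose a Borel map sending $\alpha_2|_P$ to $\frac12\sum_\pm(\theta T_\pm)_\#(\alpha_2|_P)$.

This defines an admissible feedback input. Its updated law is $\pi$ with $\alpha_3$ replaced by its image under $y\mapsto\theta y$. Since $\alpha_3$ is absolutely continuous, this law tends to $\pi$ in total variation as $\theta\to1$.
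\end{IEEEproof}

\end{document}
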